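# The Limits of Meta-Regularization under Hard Constraints: Tight Rates for Any Fixed Number of Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained meta-learning adapts to a new task by minimizing a meta-regularized empirical risk subject to empirical constraints. Xu and Zhu proved that, with $n$ samples per task and many tasks, its optimality gap and constraint violation are $\tilde{\mathcal O}(n^{-1/2})$ when the dimension and the Slater margin are treated as constants. This paper shows that no meta-learned regularizer of the objective makes this rate uniform in both quantities. We consider convex Lipschitz tasks with one constraint. A learner prepares $k$ arbitrary regularizers, selects one of them and a constraint tolerance after seeing the data, and solves the resulting problem exactly. For every fixed $k$, the best rate that is uniform in the dimension and the margin is $\Theta(n^{-k/(2k+1)})$. One regularizer therefore gives $n^{-1/3}$, and $\Theta(\ln n/\ln\ln n)$ regularizers are necessary and sufficient for error $\mathcal O(\ln n/\sqrt n)$. Up to an additive $\mathcal O(\sqrt{\ln n/n})$, we also determine the dependence on the margin and, for $k=1$ with the best fixed bias, on the task dissimilarity. The hard tasks depend on $n$ and have dimension polynomial in $n$.

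## 1 Introduction

Meta-regularization transfers knowledge between tasks through a penalty that is learned from past tasks and added to the empirical risk of a new one [2]. Without constraints, this design is worst-case optimal: one quadratic regularizer attains the rate $n^{-1/2}$ on bounded convex Lipschitz problems in every dimension [5, 6].

Xu and Zhu [1] extend the design to tasks with expectation constraints. They regularize the objective, impose the empirical constraints exactly, and learn the bias of the regularizer online. Their bounds have order $n^{-1/2}$ up to logarithms, for a fixed dimension $d$ and a fixed Slater margin $C$. One might hope to remove these two restrictions by a sharper analysis, a relaxed constraint, or a more expressive regularizer. We show that none of these can remove both.

The obstacle is that the regularizer sits in the objective, while the function that overfits is the constraint. The Lagrange multiplier converts between their units. A regularizer strong enough for a task with a large multiplier biases a task with a small one, so each regularizer serves only a limited range of multipliers.

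**Main contribution.** We measure error by the optimality gap plus the constraint violation, for convex Lipschitz tasks with one constraint on a Euclidean ball and exact within-task solutions.

(i) With one regularizer and task dissimilarity at most $S\in[n^{-1/2},1]$, the worst-case error is at least of order
$$n^{-1/2}+\min\{S/\sqrt{Cn},\ (S^2/n)^{1/3}\}.$$

(ii) With $k$ regularizers, it is at least of order
$$k^{-5}\min\{C^{-1/(2k)}n^{-1/2},\ n^{-k/(2k+1)}\}.$$

(iii) Quadratic regularizers match both bounds, up to a factor polynomial in $k$ and an additive $\mathcal O(\sqrt{\ln n/n})$. In (i), the matching learner is given the best fixed bias.

The lower bounds allow nonconvex regularizers, data-dependent tolerances, any number of tasks, and full knowledge of the task distribution. The hard tasks satisfy the assumptions of [1]. Table 1 compares the rates.

Table 1: Dependence of the error on the number of samples per task

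| | Constraint | Regularizers | Uniform in | Error |
|---|---|---|---|---|
| [5, 6] | × | one, quadratic | $d$ | $\mathcal O(n^{-1/2})$ |
| [1] | ✓ | one, quadratic | fixed $d$, $C$ | $\tilde{\mathcal O}(n^{-1/2})$ |
| This paper | ✓ | one, arbitrary | $d$ and $C$ | $\Theta(n^{-1/3})$ |
| This paper | ✓ | fixed $k$, arbitrary | $d$ and $C$ | $\Theta(n^{-k/(2k+1)})$ |

**Related works.** Lower bounds for unconstrained convex meta-learning have order $S/\sqrt n$ [3, 4]. Conditional meta-learning [16] lets the regularizer depend on the new task, and selecting among $k$ regularizers is a finite form of this idea. Constrained learning has been analyzed by uniform convergence [10], while the entropy-free bounds of [11] concern deterministic feasible sets. The lower bounds of [12] for noisy online constraints are information-theoretic and one-dimensional. Ours concern a class of algorithms in high dimension. Paper [9] defeats arbitrary regularizers with losses that are convex only in expectation, whereas every loss here is convex.

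Our proofs use three tools based on earlier ideas. Lemma 1 follows the overfitting constructions of [6, 7] and, most closely, of Burla and Livni [8], who force all $\Theta(n^{-3/2})$-approximate empirical minimizers to overfit in linear dimension. We need a finer trade-off and prove it in polynomial dimension. Lemma 2 applies Milman's proof of Dvoretzky's theorem [15] to the sublevel sets of a regularizer. Lemma 4 combines the stability arguments of [5, 14] with the second-moment method of [13].

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, and $[N]=\{1,\dots,N\}$. The letters $c$ and $K$ denote positive universal constants that may change between occurrences. Throughout, $n\ge2$.

## 2 Problem Formulation

### 2.1 Constrained learning tasks

Let $\Theta$ be the unit ball of $\mathbb R^d$. A task is a data distribution $\mathcal D$, and it defines the problem
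$$\theta^*\in\operatorname*{argmin}_{\theta\in\Theta}\ F(\theta)\triangleq\mathbb E_{z\sim\mathcal D}\,\ell_0(\theta,z)\quad\text{s.t.}\quad G(\theta)\triangleq\mathbb E_{z\sim\mathcal D}\,\ell_1(\theta,z)\le0.\tag{1}$$
The constraint limit is absorbed into $\ell_1$. At round $t$, a task is drawn independently from a distribution $p(\mathcal T)$. The learner receives $n$ i.i.d. samples, with empirical averages $\hat F$ and $\hat G$, and deploys $\theta_t$. Taking $z$ to be a pair covers separate datasets for the objective and the constraint.

### 2.2 Metrics

The error of $\theta$ on a task is
$$\operatorname{Err}(\theta)=(F(\theta)-F(\theta^*))_++G(\theta)_+ .$$
Let $\bar E_T$ be the expected average error over $T$ rounds. It is the sum of the expected task-averaged optimality gap (TAOG) and task-averaged constraint violation (TACV) of [1].

### 2.3 Task dissimilarity

Following [1], the dissimilarity of the task distribution is $\mathcal S^*(p(\mathcal T))=\big(\min_\phi\mathbb E\frac12\|\theta^*-\phi\|^2\big)^{1/2}$.

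## 3 Meta-Regularized Learning Algorithms

### 3.1 Task-specific adaptation

A *regularizer* is any lower semicontinuous function $\Psi:\Theta\to(-\infty,\infty]$ that is finite somewhere. Adaptation with regularizer $\Psi$ and tolerance $\varepsilon\in\mathbb R$ solves
$$\min_{\theta\in\Theta}\ \hat F(\theta)+\Psi(\theta)\quad\text{s.t.}\quad\hat G(\theta)\le\varepsilon.\tag{2}$$

**Definition 1.** *Before each task is drawn, a $k$-regularizer learner chooses regularizers $\Psi_1,\dots,\Psi_k$. They may depend on $p(\mathcal T)$, the past, and internal randomness. After seeing the training data, the learner chooses $j\in[k]$ and $\varepsilon$, and deploys a solution of (2) with $\Psi=\Psi_j$ and finite objective value.*

The algorithm of [1], tuned as in its Corollary 1, has $k=1$, $\varepsilon=0$ and $\Psi=\frac\lambda2\|\theta-\phi_t\|^2$. The definition also covers learned metrics, learned subspaces, and tuning $\lambda$ over $k$ values. It covers penalty methods with data-dependent weights too: if $\theta$ minimizes $\hat F+\Psi+h(\hat G)$ for a nondecreasing $h$, then it solves (2) with $\varepsilon=\hat G(\theta)$.

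### 3.2 Algorithm statement

Define the rates
$$\alpha(S)=\min\Big\{\frac{S}{\sqrt{Cn}},\Big(\frac{S^2}{n}\Big)^{1/3}\Big\},\qquad \alpha_k=\min\Big\{\frac{C^{-1/(2k)}}{\sqrt n},\ n^{-k/(2k+1)}\Big\},$$
where the first entries are infinite if $C=0$. Let $\varepsilon_0=\sqrt{32\ln(2n)/n}$. The following learner increases the regularization until it suits the observed multiplier.

---
**Algorithm 1** Selection by the Lagrange multiplier

1. Set $q=n\alpha_k^2$, $\varepsilon=\max\{\alpha_k,\varepsilon_0\}$, $\lambda_j=\alpha_kq^{j-1}$ and $\Psi_j=\frac{\lambda_j}2\|\theta\|^2$.
2. For $j=1,\dots,k$: if (2) with $\Psi_j$ has a solution with a Lagrange multiplier at most $12q^j$, return that solution.
3. If no $j$ qualifies, return the minimizer of $\hat F+\Psi_1$ over $\Theta$.
---

## 4 Theoretical Results

We first state the assumptions. The number 2 below is a normalization.

**Assumption 1** (Function properties). *For every $z$, the functions $\ell_0(\cdot,z)$ and $\ell_1(\cdot,z)$ are convex, 2-Lipschitz, and bounded by 2 in absolute value on $\Theta$.*

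**Assumption 2** (Margin $C$). *Every task has a point $\theta^\circ\in\Theta$ with $G(\theta^\circ)\le-C$, where $C\in[0,1/2]$.*

The upper bounds need nothing else. The hard tasks also have the remaining properties required in [1].

**Definition 2.** *A task distribution is $C$-regular if Assumptions 1 and 2 hold and every task has the following properties. Its optimum is unique. Both losses are infinitely differentiable, and $\ell_0$ has a 1-Lipschitz gradient. The gradient $\nabla G$ is nonzero wherever $G=0$. Almost surely, $\min_\Theta\hat G\le-C$.*

### 4.1 Learning with one regularizer

**Theorem 1.** *Let $S\in[n^{-1/2},1]$.*

*(i) For every $C\in(0,1/2]$, there is a $C$-regular task distribution, in dimension $d\le n^K$ and with $\mathcal S^*(p(\mathcal T))\le S$, on which every 1-regularizer learner satisfies, for all $T$,*
$$\bar E_T\ge c\,\big(\alpha(S)+n^{-1/2}\big).$$

*(ii) Suppose Assumptions 1 and 2 hold and $\mathcal S^*(p(\mathcal T))\le S$. Take $\phi=\mathbb E\theta^*$, $\lambda=\min\{1,\alpha(S)/S^2\}$ and $\varepsilon=\max\{\alpha(S),\varepsilon_0\}$. Solve (2) with $\Psi=\frac\lambda2\|\theta-\phi\|^2$, dropping the constraint if it is infeasible. In every dimension,*
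$$\bar E_T\le K\big(\alpha(S)+\sqrt{\ln n/n}\big).$$

The proofs are in Appendices B and D. The benchmark in [1, Eq. (5)] is the best fixed bias, whose bound contains the term $S\sqrt{\ln n/n}$. Theorem 1 shows that a dimension-free bound on the total error must pay a factor $C^{-1/2}$ on $S/\sqrt n$. This cost saturates at $S^{2/3}n^{-1/3}$. A richer meta-parameter does not reduce it, and neither do more tasks.

### 4.2 Learning with several regularizers

**Theorem 2.** *Let $k\ge1$.*

*(i) For every $C\in(0,1/2]$, there is a $C$-regular task distribution in dimension $d\le n^K$ on which every $k$-regularizer learner satisfies, for all $T$,*
$$\bar E_T\ge c\,k^{-5}\alpha_k .$$

*(ii) Under Assumptions 1 and 2, in every dimension and on every task, the expected error of Algorithm 1 is at most*
$$K\big(\sqrt k\,\alpha_k+\sqrt{\ln n/n}\big).$$

The proofs are in Appendices C and D. The hard tasks form a grid, indexed by $k+1$ values of the multiplier and $2k^2$ values of $\|\theta^*\|$, and each task is randomly rotated. The rotation makes any regularizer act as a radial function. The grid points that it can serve then form a chain in the product order, and $k$ chains cannot cover the grid.

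**Corollary 1.** *Consider the worst case over all dimensions, all margins $C>0$, and all task distributions satisfying Assumptions 1 and 2. For fixed $k$, the optimal error of $k$-regularizer learners is $\Theta(n^{-k/(2k+1)})$. The smallest $k$ that achieves error $\mathcal O(\ln n/\sqrt n)$ is $\Theta(\ln n/\ln\ln n)$.*

*Proof.* Use Theorem 2(i) with $C=1/n$, and Theorem 2(ii) with $C=0$. This gives the first claim. If $k\le\ln n$, error $\mathcal O(\ln n/\sqrt n)$ requires $n^{1/(4k+2)}=\mathcal O(\ln^6n)$, so $k=\Omega(\ln n/\ln\ln n)$. Conversely, $k=\lceil\ln n/\ln\ln n\rceil$ gives $n^{1/(4k+2)}\le(\ln n)^{1/4}$. ∎

**Remark 1.** The objectives of the hard tasks are noise-free, so additional objective samples do not help. If $\alpha(S)\ge1000/\sqrt n$, or respectively $\alpha_k\ge6000k^2/\sqrt n$, the lower bounds hold even when $j$ and $\varepsilon$ are chosen by an oracle that knows the current task.

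## 5 Conclusion

For convex Lipschitz tasks, one expectation constraint changes the uniform rate of objective regularization from $n^{-1/2}$ to $n^{-1/3}$. Selecting among $k$ regularizers gives exactly the exponent $k/(2k+1)$. The loss comes from the form of the adaptation step, since logarithmically many regularizers nearly remove it.

Our hard tasks are built for a given $n$. Their constraints have no uniform bound on second derivatives, which [1] does not require. The rates for uniformly smooth constraints, and the smallest dimension in which the lower bounds hold, are not determined here.

## References

[1] S. Xu and M. Zhu. Online constrained meta-learning: Provable guarantees for generalization. NeurIPS, 2023.

[2] G. Denevi, C. Ciliberto, R. Grazzi, and M. Pontil. Learning-to-learn stochastic gradient descent with biased regularization. ICML, 2019.

[3] M. Khodak, M.-F. Balcan, and A. Talwalkar. Provable guarantees for gradient-based meta-learning. ICML, 2019.

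[4] N. Saunshi, Y. Zhang, M. Khodak, and S. Arora. A sample complexity separation between non-convex and convex meta-learning. ICML, 2020.

[5] O. Bousquet and A. Elisseeff. Stability and generalization. JMLR, 2002.

[6] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. COLT, 2009.

[7] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.

[8] T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

[9] A. Sekhari, K. Sridharan, and S. Kale. SGD: The role of implicit regularization, batch-size and multiple-epochs. NeurIPS, 2021.

[10] L. F. O. Chamon and A. Ribeiro. Probably approximately correct constrained learning. NeurIPS, 2020.

[11] H. Liu and J. Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.

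[12] V. Aggarwal. Constrained online learning with noisy constraint values. arXiv:2609.06921, 2026.

[13] V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. NeurIPS, 2018.

[14] J. Zhang, M. Hong, M. Wang, and S. Zhang. Generalization bounds for stochastic saddle point problems. AISTATS, 2021.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] G. Denevi, M. Pontil, and C. Ciliberto. The advantage of conditional meta-learning for biased regularization and fine tuning. NeurIPS, 2020.

## A Construction of the Hard Tasks

We use two standard facts [15].

- *Johnson–Lindenstrauss lemma.* For $\xi\in(0,1)$, any $M\ge2$ unit vectors in a Hilbert space can be replaced by unit vectors in dimension $\mathcal O(\xi^{-2}\ln M)$, changing each inner product by at most $\xi$.
- *Lévy's inequality.* A 1-Lipschitz function of a uniform unit vector in $\mathbb R^d$ deviates from its mean by more than $s$ with probability at most $2e^{-cds^2}$.

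### A.1 A constraint that rewards overfitting

Let $N=n^2$. An *$n$-set* is an $n$-element subset of $[N]$. For functions $g_1,\dots,g_N$, write $\bar g$ for their average and $\bar g_A$ for their average over $z\in A$.

**Lemma 1.** *Let $a\in(0,1/4]$ and $a/(3\sqrt n)\le\delta\le a/240$. Put $\gamma=a^2/(4000\,\delta n)$, so that $\gamma\le\delta$. There are convex, 1-Lipschitz, infinitely differentiable functions $g_1,\dots,g_N$ on $\mathbb R^{d_0}$, with $d_0=\mathcal O(n^3\ln n)$, and a point $x_A$ for each $n$-set $A$, such that:*

*(a) $\bar g(0)=\min\bar g=0$, $g_z\ge-2\delta$, and $|g_z(0)|\le1/2$;*

*(b) $\|x_A\|\le a$, and $g_z(x_A)\le\delta$ for $z\in A$;*

*(c) if $\bar g(x)\le2\delta$, then $\bar g_A(x)\ge\bar g_A(x_A)+\gamma$ for every $n$-set $A$.*

*Proof.* Put $\beta=240\delta/a\in[80/\sqrt n,1]$ and $\xi=1/(100n)$.

*Step 1: an embedding of the $n$-sets.* For $s\in[0,\beta]$, let $e_1=(1,0)$, $e_0=(\sqrt{1-s^2},s)$ and $f=(0,1)$. Define
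$$v_s(A)=\bigotimes_{i\in[N]}e_{\mathbf 1[i\in A]},$$
and let $v'_s(A,z)$ be the same product with factor $z$ replaced by $f$. As functions of a uniform $s\in[0,\beta]$, these are unit vectors $v(A)$ and $v'(A,z)$ in an $L^2$ space.

Let $B$ be an $n$-set and $j=|A\setminus B|$. If $z\in B$, then $\langle v'(A,z),v(B)\rangle=0$. Otherwise this inner product is at least
$$\psi(j)\triangleq\frac1\beta\int_0^\beta s(1-s^2)^j\,ds=\frac{1-(1-\beta^2)^{j+1}}{2\beta(j+1)}\ge\frac{\beta}{2(2+j\beta^2)}.\tag{3}$$
The last step uses $(1-\beta^2)^{j+1}\le1/(1+(j+1)\beta^2)$.

Apply the Johnson–Lindenstrauss lemma with accuracy $\xi$ to all these vectors, and keep their names. They now lie in $\mathbb R^{d_0}$. Define
$$V_z=\operatorname{conv}\{v(B):z\in B\},\qquad h_z(x)=\operatorname{dist}(x,V_z).$$
Each $h_z$ is convex and 1-Lipschitz.

*Step 2: a trade-off.* We claim that, for all $x$ and $A$,
$$4\bar h(x)+\beta^2n\,\bar h_A(x)\ge2\beta/5.\tag{4}$$
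Projection onto the convex hull of all the $v(B)$ does not increase any $h_z$. We may therefore assume that $x=\sum_Bp_Bv(B)$ is a convex combination. The unit vector $v'(A,z)$ has inner product at most $\xi$ with every point of $V_z$. Hence, with $j_B=|A\setminus B|$,
$$h_z(x)\ge\sum_Bp_B\mathbf 1[z\notin B]\,\psi(j_B)-2\xi .$$
Averaging over $z\in[N]$, and then over $z\in A$, gives
$$\bar h(x)\ge\tfrac12\sum_Bp_B\psi(j_B)-2\xi,\qquad\bar h_A(x)\ge\tfrac1n\sum_Bp_Bj_B\psi(j_B)-2\xi .$$
By (3), the left side of (4) is at least $\beta/2-2\xi(4+\beta^2n)\ge2\beta/5$.

*Step 3: a good population point.* Let $B$ be a uniform $n$-set. Put $m=\mathbb Ev(B)$ and $m_z=\mathbb E[v(B)\mid z\in B]\in V_z$. The covariance matrix of the indicators $\mathbf 1[z\in B]$ has norm $\frac nN\cdot\frac{N-n}{N-1}\le\frac nN$. Thus every real function $Y$ of $B$ satisfies
$$\sum_z\operatorname{Cov}(Y,\mathbf 1[z\in B])^2\le\tfrac nN\operatorname{Var}Y.$$
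Sum this over the coordinates of $v(B)$, and use $\operatorname{Cov}(v(B),\mathbf 1[z\in B])=\frac nN(m_z-m)$. We obtain $\frac1N\sum_z\|m_z-m\|^2\le1/n$, and so $\bar h(m)\le n^{-1/2}$.

*Step 4: smoothing and scaling.* Convolve $h_z$ with a smooth symmetric density supported in the ball of radius $\xi$. The result $H_z$ is smooth, convex and 1-Lipschitz, and $h_z\le H_z\le h_z+\xi$. Let $x^*$ minimize $\bar H$, with value $H^*$. Then $0\le H^*\le2/\sqrt n\le\beta/40$. Also $\|x^*\|\le2$, because $\bar H(x)\ge\|x\|-1$. Set
$$g_z(x)=\tfrac a3\big(H_z(x^*+3x/a)-H^*\big),\qquad x_A=\tfrac a3\big(v(A)-x^*\big).$$
Part (a) follows from $aH^*/3\le2\delta$ and $H_z(x^*)\le3+\xi$. Part (b) follows from $\|v(A)-x^*\|\le3$ and $H_z(v(A))\le\xi$ for $z\in A$.

For (c), let $x'=x^*+3x/a$. If $\bar g(x)\le2\delta$, then $\bar h(x')\le\beta/20$, and (4) gives $\bar H_A(x')\ge1/(5\beta n)$. Therefore
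$$\bar g_A(x)-\bar g_A(x_A)\ge\frac a3\Big(\frac1{5\beta n}-\xi\Big)\ge\frac{0.19\,a}{3\beta n}\ge\gamma.\qquad∎$$

### A.2 Every regularizer is radial on a random subspace

**Lemma 2.** *Let $\tau,\pi\in(0,1)$ and $d\ge K\tau^{-4}\big(d_1\ln(2/\tau)+\ln(2/\pi)\big)$. Let $P$ be a uniformly random $d_1\times d$ matrix with orthonormal rows. Every regularizer $\Psi$ has a nondecreasing profile $\rho:(0,1]\to(-\infty,\infty]$, not depending on $P$, with the following property. For each $\sigma\in(0,1]$, with probability at least $1-\pi$:*

*(a) $\Psi(\theta)<\rho(\sigma)$ implies $\|P\theta\|\le\sigma+\tau$;*

*(b) if $\rho(\sigma)<\infty$, then for every $\zeta$ with $\|\zeta\|\le\sigma$ there is $\theta\in\Theta$ with $\Psi(\theta)\le\rho(\sigma)$ and $\|P\theta-\zeta\|\le\tau$.*

When (a) and (b) hold, we say that $P$ is *good at $\sigma$* for $\Psi$.

*Proof.* For nonempty $\mathcal K\subseteq\Theta$, let $w(\mathcal K)\in[0,1]$ be the mean of the 1-Lipschitz function $e\mapsto\sup_{\theta\in\mathcal K}\langle\theta,e\rangle$ over the unit sphere. Put $w(\emptyset)=0$ and
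$$\rho(\sigma)=\inf\{s:w(\{\Psi\le s\})\ge\sigma\}.$$
By monotone convergence, $w(\{\Psi<\rho(\sigma)\})\le\sigma$. If $\rho(\sigma)<\infty$, compactness of the sublevel sets gives $w(\{\Psi\le\rho(\sigma)\})\ge\sigma$.

Extend $P$ to $P_+$ by one more random orthonormal row, and let $\kappa=\tau^2/12$. Fix a nonempty $\mathcal K$. Apply Lévy's inequality at each point of a $\kappa$-net of the unit sphere of $\mathbb R^{d_1+1}$, of size at most $(3/\kappa)^{d_1+1}$. With probability at least $1-\pi/2$,
$$\Big|\sup_{\theta\in\mathcal K}\langle P_+\theta,e\rangle-w(\mathcal K)\Big|\le2\kappa\quad\text{for all unit vectors }e.\tag{5}$$
In particular, $\|P_+\theta\|\le w(\mathcal K)+2\kappa$ on $\mathcal K$. Taking $\mathcal K=\{\Psi<\rho(\sigma)\}$ proves (a), which is vacuous if this set is empty.

For (b), take $\mathcal K=\{\Psi\le\rho(\sigma)\}$ and $w=w(\mathcal K)\ge\|\zeta\|$. Choose a unit vector $e$ such that the first $d_1$ coordinates of $we$ equal $\zeta$. If $\theta$ attains the supremum in (5), then
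$$\|P_+\theta-we\|^2\le(w+2\kappa)^2-2w(w-2\kappa)+w^2\le12\kappa=\tau^2.\qquad∎$$

### A.3 The task family

Fix $a,\delta,\gamma$ and $g_z$ as in Lemma 1. Let $\tau=\gamma/4$, and draw $P$ as in Lemma 2 with $d_1=d_0+2$. Write $P\theta=(x,y,u)\in\mathbb R^{d_0}\times\mathbb R\times\mathbb R$. For
$$\eta\in[\max\{C,\delta\},1/8],\qquad r\in[0,3/4],\qquad b\in[0,1/16],$$
put $\theta^*=P^\top(0,0,r)$. The task $\mathcal T(\eta,r,b)$ draws $z$ uniformly from $[N]$ and has losses
$$\ell_0(\theta)=-y+\tfrac\tau4\|\theta-\theta^*\|^2,\qquad\ell_1(\theta,z)=g_z(x)+4\eta y+b(u-r)^2.\tag{6}$$
Each task uses a fresh $P$. Appending $P$ and the task parameters to each data point makes the loss functions common to all tasks.

These tasks are $C$-regular:

- Assumption 1 and the smoothness conditions follow from Lemma 1 and the parameter ranges.
- Since $\bar g\ge0$, feasibility forces $y\le0$. Hence $\theta^*$ is the unique optimum, with value 0.
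- The derivative of $G$ in the $y$ direction is $4\eta\ne0$.
- At $P^\top(0,-\frac12,r)\in\Theta$, we have $G=-2\eta\le-C$.
- Every sample lies in some $n$-set $A$. At $P^\top(x_A,-\frac12,r)\in\Theta$, we have $\hat G\le\delta-2\eta\le-C$.

Call a sample *typical* if it consists of $n$ distinct points, forming a set $A$, and $\bar g_A(0)\le2\delta$. The points are distinct with probability at least $1/2$. Given this, $\bar g_A(0)+2\delta$ is nonnegative with mean $2\delta$. By Markov's inequality, the sample is typical with probability at least $1/4$, independently of $P$.

**Lemma 3.** *Consider $\mathcal T(\eta,r,b)$ with a typical sample. Let $\hat\theta$ solve (2) for some tolerance, and suppose $\operatorname{Err}(\hat\theta)\le\delta$. Write $P\hat\theta=(\hat x,\hat y,\hat u)$. Then $b(\hat u-r)^2\le2\delta$. Moreover, if $P$ is good at $\sigma$ for $\Psi$, then:*

*(a) $\sigma\ge r+a+\delta/\eta$ implies $\Psi(\hat\theta)\le\rho(\sigma)-\dfrac{\gamma}{16\eta}$;*

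*(b) $\sigma\ge\dfrac{b+6\delta}{4\eta}$ implies $\Psi(\hat\theta)\le\rho(\sigma)+\dfrac{b+6\delta}{4\eta}$.*

*Proof.* The error bound gives $\hat y\ge-\delta$ and $\bar g(\hat x)+4\eta\hat y+b(\hat u-r)^2\le\delta$. Hence
$$|\hat y|\le\frac\delta{4\eta},\qquad\bar g(\hat x)+b(\hat u-r)^2\le2\delta .$$

We may assume $\rho(\sigma)<\infty$. The empirical constraint is a 2-Lipschitz function of $P\theta$ on the unit ball. Suppose a point $\zeta=(x',y',u')$ with $\|\zeta\|\le\sigma$ has empirical constraint value at most $\hat G(\hat\theta)-2\tau$. Lemma 2(b) then gives a point $\theta'$ that is feasible for (2), with $\Psi(\theta')\le\rho(\sigma)$ and $\ell_0(\theta')\le-y'+2\tau$. Since $\ell_0(\hat\theta)\ge-\hat y$, the optimality of $\hat\theta$ implies
$$\Psi(\hat\theta)\le\rho(\sigma)+\hat y-y'+2\tau.\tag{7}$$

For (a), take the overfitting point $\zeta=\big(x_A,\ \hat y+\frac\gamma{8\eta},\ r\big)$. Its norm is at most $r+a+\delta/\eta$. By Lemma 1(c), its constraint value is at most $\hat G(\hat\theta)-\gamma/2=\hat G(\hat\theta)-2\tau$. Now use (7) and $2\tau\le\gamma/(16\eta)$.

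For (b), take the shrunken point $\zeta=\big(0,\ \hat y-\frac{b+5\delta}{4\eta},\ 0\big)$. Its norm is at most $(b+6\delta)/(4\eta)$. Its constraint value is at most $4\eta\hat y-3\delta$, because the sample is typical. By Lemma 1(a), $\hat G(\hat\theta)\ge4\eta\hat y-2\delta$. Since $2\tau\le\delta\le\delta/(4\eta)$, inequality (7) applies and gives the claim. ∎

### A.4 The baseline bound

The term $n^{-1/2}$ comes from Le Cam's two-point method. Let $d=1$, $\ell_0=-\theta$ and $\ell_1=\theta-z/2$. Here $z\in\{-1,1\}$ has mean $\pm1/(4\sqrt n)$, with a fresh uniform sign for each task.

This distribution is $\frac12$-regular. Its optima are $\pm1/(8\sqrt n)$, so its dissimilarity is at most $n^{-1/2}$. Also $\operatorname{Err}(\theta)=|\theta-\theta^*|$. The two laws of the sample have relative entropy at most $3/16$, and hence total variation distance less than $1/2$. Every learner therefore has
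$$\bar E_T\ge\frac1{16\sqrt n}.\tag{8}$$

## B Proof of Theorem 1(i)

Write $\alpha=\alpha(S)$. If $\alpha<1000/\sqrt n$, use (8). Otherwise set
$$a=\frac14,\qquad\delta=\frac\alpha{1000},\qquad\eta=\frac{S^2}{\alpha^2n}=\max\{C,\alpha\},\qquad s=\frac\gamma{48\eta}=\frac{\alpha}{3072\,S^2}.$$
The conditions of Lemma 1 hold, and $\eta\le10^{-6}$. Since $\alpha^3\le S^2/n$, we also have $s\le1$. Take $\pi=1/2$ in Lemma 2. As $\tau\ge c/n$, the dimension is polynomial in $n$.

With probability $1-S^2/2$, the task is $\mathcal T(\eta,0,0)$, whose optimum is 0. With probability $S^2/2$, it is the *linear task* $\ell_0=-sy$, $\ell_1\equiv-1$, whose optimum is $P^\top(0,1,0)$. This distribution is $C$-regular and has dissimilarity at most $S/2$.

Fix a round and condition on its regularizer $\Psi$, which is independent of the current task. There are two cases.

*Case 1: $\rho(1/2)<\min\Psi+3s$.* Consider $\mathcal T(\eta,0,0)$. With probability at least $1/8$, the sample is typical and $P$ is good at $1/2$. If the error were then at most $\delta$, Lemma 3(a) would give $\Psi(\hat\theta)\le\rho(1/2)-3s<\min\Psi$, which is impossible. The expected error of the round is therefore at least $\delta/16$.

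*Case 2: $\rho(1/2)\ge\min\Psi+3s$.* On the linear task, the output minimizes $-sy+\Psi$ over $\Theta$. Thus $\Psi(\hat\theta)\le\min\Psi+2s<\rho(1/2)$. With probability at least $1/2$, Lemma 2(a) gives $\hat y\le1/2+\tau\le3/4$, so the optimality gap is at least $s/4$. The expected error of the round is at least $S^2s/16$.

Both bounds are at least $c\alpha$, and $\alpha\ge n^{-1/2}$. Averaging over the rounds completes the proof. ∎

## C Proof of Theorem 2(i)

Write $\omega=\alpha_k\sqrt n$. The definition of $\alpha_k$ gives
$$\omega^{-2k}=\max\{C,\alpha_k\}.\tag{9}$$
If $\omega<6000k^2$, then (8) proves the claim. Assume from now on that $\omega\ge6000k^2$.

*The grid of tasks.* Set
$$M=2k^2,\qquad a=\frac1{8M},\qquad\delta=\frac{a^2\alpha_k}{1024},\qquad b=\frac{2\delta}{a^2},\qquad Q=\frac{\omega^2}8 .$$
Lemma 1 applies because $a\omega\ge375$ and $\alpha_k\le1$. Also $6\delta\le b\le1/512$. For $0\le i\le k$ and $0\le j\le M$, let
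$$\eta_i=\tfrac18Q^{-i},\qquad\sigma_j=\tfrac14+4aj\le\tfrac34 .$$
By (9), every $\eta_i$ is at least $\max\{C,\alpha_k\}$. Consequently,
$$\frac{b+6\delta}{4\eta_i}\le\frac{\delta}{a^2\eta_i}\le\frac1{1024},\qquad\frac\delta{\eta_i}\le a.\tag{10}$$

The task distribution draws $(i,j)$ uniformly from $\{0,\dots,k\}\times[M]$ and presents $\mathcal T(\eta_i,\sigma_j-2a,b)$. Take $\pi=1/(6k)$ in Lemma 2. Since $k^2\le\omega\le n^{1/6}$ and $\tau\ge ca/n$, the dimension is at most $n^K$.

*What one regularizer can serve.* Fix a round and condition on its $k$ regularizers. Let $\Psi$ be one of them, with profile $\rho$. Say that $\Psi$ *covers* $(i,j)$ if $\rho(\sigma_0)<\infty$ and
$$\rho(\sigma_{j-1})-\rho(\sigma_0)\le\frac\delta{a^2\eta_i},\qquad\rho(\sigma_j)-\rho(\sigma_0)\ge\frac\gamma{16\eta_i}.\tag{11}$$

Consider task $(i,j)$. Suppose the sample is typical and $P$ is good for $\Psi$ at $\sigma_0$, $\sigma_{j-1}$ and $\sigma_j$. We claim that if a solution $\hat\theta$ of (2) with $\Psi(\hat\theta)<\infty$ has error at most $\delta$, then $\Psi$ covers $(i,j)$.

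By Lemma 3, $|\hat u-(\sigma_j-2a)|\le a$. Hence $\|P\hat\theta\|\ge\sigma_{j-1}+a>\sigma_{j-1}+\tau$, and Lemma 2(a) gives
$$\rho(\sigma_0)\le\rho(\sigma_{j-1})\le\Psi(\hat\theta)<\infty .$$
By (10), Lemma 3(b) applies at $\sigma_0$ and yields the first inequality in (11). Likewise, Lemma 3(a) applies at $\sigma_j$ and yields the second. This proves the claim.

*The covered pairs form a chain.* Suppose $\Psi$ covers $(i,j)$ and $(i',j')$, where $j<j'$. Since $\rho$ is nondecreasing,
$$\frac\gamma{16\eta_i}\le\rho(\sigma_j)-\rho(\sigma_0)\le\rho(\sigma_{j'-1})-\rho(\sigma_0)\le\frac\delta{a^2\eta_{i'}} .$$
It follows that
$$Q^{i-i'}=\frac{\eta_{i'}}{\eta_i}\le\frac{16\delta}{a^2\gamma}=\frac{64000}{1024^2}\,\omega^2<Q,$$
so $i\le i'$. Distinct covered pairs therefore have distinct values of $i+j$. Hence $\Psi$ covers at most $M+k$ pairs.

*Counting.* The $k$ regularizers leave at least
$$(k+1)M-k(M+k)=k^2$$
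pairs uncovered. This is a fraction $1/(2(k+1))$ of the grid.

Fix an uncovered pair. With probability at least $1-3k\pi=1/2$, the matrix $P$ is good at the three relevant radii for all $k$ regularizers. Independently, the sample is typical with probability at least $1/4$. When both events hold, the error exceeds $\delta$ for every choice of regularizer and tolerance. Thus, in every round,
$$\mathbb E\operatorname{Err}(\theta_t)\ge\frac{\delta}{16(k+1)}\ge c\,k^{-5}\alpha_k.\qquad∎$$

## D Proofs of the Matching Upper Bounds

### D.1 Generalization with a bounded multiplier

Write $\Gamma(\theta)=|F(\theta)-\hat F(\theta)|+|G(\theta)-\hat G(\theta)|$.

**Lemma 4.** *Suppose Assumption 1 holds. Fix $\lambda>0$, $\Lambda\ge1$, $\phi$ and $\varepsilon$. Let $\tilde\theta$ minimize $\hat F+\frac\lambda2\|\cdot-\phi\|^2+\Lambda(\hat G-\varepsilon)_+$ over $\Theta$. Then*
$$\big(\mathbb E\,\Gamma(\tilde\theta)^2\big)^{1/2}\le K\Big(\frac1{\sqrt n}+\frac\Lambda{\lambda n}\Big).$$

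*Proof.* Denote the left side by $\Gamma_2$. Let $\theta^j$ be the solution after $z_j$ is replaced by an independent copy $z_j'$. Define $\theta^{ij}$ in the same way for two replacements. By symmetry, $\beta^2\triangleq\mathbb E\|\tilde\theta-\theta^j\|^2$ does not depend on $j$.

*Step 1: stability controls generalization.* Let $\ell^\circ(\theta,z)$ be either loss minus its expectation. It is 4-Lipschitz in $\theta$, and its variance is at most 4. Put $X_j=\ell^\circ(\theta^j,z_j)$. For a pair $i\ne j$, put $X_i'=\ell^\circ(\theta^{ij},z_i)$ and $X_j'=\ell^\circ(\theta^{ij},z_j)$.

Integrating over $z_i$ shows that $\mathbb EX_iX_j'=\mathbb EX_i'X_j'=0$. Integrating over $z_j$ shows that $\mathbb EX_i'X_j=0$. Therefore
$$\mathbb EX_iX_j=\mathbb E(X_i-X_i')(X_j-X_j')\le16\beta^2 .$$
So $\frac1n\sum_jX_j$ has $L^2$ norm at most $2/\sqrt n+4\beta$. Its $L^2$ distance from $\frac1n\sum_j\ell^\circ(\tilde\theta,z_j)$ is at most $4\beta$. Adding the bounds for the two losses gives
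$$\Gamma_2\le4/\sqrt n+16\beta.\tag{12}$$

*Step 2: generalization controls stability.* Let $(\tilde\theta,\tilde\mu)$ be a saddle point on $\Theta\times[0,\Lambda]$ of
$$L(\theta,\mu)=\hat F(\theta)+\tfrac\lambda2\|\theta-\phi\|^2+\mu(\hat G(\theta)-\varepsilon),$$
with value $W$. Let $L^j$ and $W^j$ be the corresponding quantities after replacing $z_j$. Strong convexity and the saddle point property give
$$L(\theta^j,\tilde\mu)\ge W+\tfrac\lambda2\|\tilde\theta-\theta^j\|^2,\qquad L^j(\theta^j,\tilde\mu)\le W^j .$$
Subtract these inequalities and use $\mathbb EW=\mathbb EW^j$. The function $f=\ell_0+\tilde\mu\ell_1$ is $4\Lambda$-Lipschitz, so
$$\tfrac{\lambda n}2\beta^2\le\mathbb E[f(\theta^j,z_j)-f(\theta^j,z_j')]\le\mathbb E[f(\tilde\theta,z_j)-f(\tilde\theta,z_j')]+8\Lambda\beta .$$
The average over $j$ of the last expectation is at most $\Lambda\Gamma_2$.

Put $\nu=\Lambda/(\lambda n)$. Combining this bound with (12) gives $\beta^2\le\nu(8/\sqrt n+48\beta)$. Hence $\beta\le K(\nu+n^{-1/2})$, and (12) completes the proof. ∎

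### D.2 Reduction to Lemma 4

The error is always at most 6, so both upper bounds are trivial if $\varepsilon_0>1$. Assume $\varepsilon_0\le1$, which gives $\varepsilon\le1$. Fix a task and define the event
$$\mathcal E=\{\hat G(\theta^*)\le\varepsilon/2,\ \ \hat G(\theta^\circ)\le-C+\varepsilon/2\}.$$
By Hoeffding's inequality, $\mathbb P(\mathcal E^c)\le2e^{-n\varepsilon^2/32}\le1/n$. Thus $\mathcal E^c$ contributes at most $6/n$ to the expected error.

Take $\Psi=\frac\lambda2\|\theta-\phi\|^2$ with $\lambda\le1$ and $\phi\in\Theta$. On $\mathcal E$, problem (2) is strictly feasible, so it has a Lagrange multiplier. Its objective varies by at most 6 on $\Theta$. Evaluating the Lagrangian at $\theta^\circ$ shows that every multiplier satisfies
$$\mu\le\frac6{C+\varepsilon/2}\le\frac{12}{C+\varepsilon}.\tag{13}$$
If a multiplier is at most $\Lambda$, then the solution of (2) equals the point $\tilde\theta$ of Lemma 4. Indeed, $\Lambda(\hat G-\varepsilon)_+\ge\mu(\hat G-\varepsilon)$ everywhere, with equality at that solution.

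Finally, every $\theta$ with $\hat G(\theta)\le\varepsilon$ satisfies
$$\operatorname{Err}(\theta)\le\big(\hat F(\theta)-\hat F(\theta^*)\big)_++\varepsilon+\Gamma(\theta)+|\hat F(\theta^*)-F(\theta^*)|.\tag{14}$$
The last term has mean at most $2/\sqrt n$.

### D.3 Proof of Theorem 1(ii)

Write $\alpha=\alpha(S)$. On $\mathcal E$, the point $\theta^*$ is feasible for (2). The first term of (14) is then at most $\frac\lambda2\|\theta^*-\phi\|^2$, whose mean over tasks is at most $\lambda S^2\le\alpha$.

By (13), Lemma 4 applies with $\Lambda=12/(C+\varepsilon)$. If $\lambda=\alpha/S^2$, then $C+\varepsilon\ge\max\{C,\alpha\}=S^2/(\alpha^2n)$, so $\Lambda/(\lambda n)\le12\alpha$. If $\lambda=1$, then $\Lambda/(\lambda n)\le12/(\varepsilon_0n)\le12/\sqrt n$. In both cases, (14) gives the claim. ∎

### D.4 Proof of Theorem 2(ii)

By (9), $q\ge1$ and $q^k=1/\max\{C,\alpha_k\}$. Hence every $\lambda_j$ is at most 1. On $\mathcal E$, (13) shows that the index $j=k$ qualifies in step 2. Let $J$ be the first qualifying index, and let $\theta_{(j)}$ solve (2) with $\Psi_j$.

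The output $\theta_{(J)}$ is one of the $k$ penalized solutions of Lemma 4, with parameters $\lambda_j$ and $\Lambda_j=12q^j$. For each of them, $\Lambda_j/(\lambda_jn)=12\alpha_k$. Bounding a maximum by the root of the sum of squares, and using $\alpha_k\ge n^{-1/2}$, we obtain
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\Gamma(\theta_{(J)})\big]\le K\sqrt k\,\alpha_k .$$

It remains to bound the first term of (14) on $\mathcal E$. If $J=1$, it is at most $\lambda_1/2=\alpha_k/2$.

If $J>1$, problem $J-1$ has a multiplier $\mu>12q^{J-1}$. Evaluating its Lagrangian at $\theta^*$, and using $\varepsilon\ge\alpha_k$, gives
$$\hat F(\theta_{(J-1)})\le\hat F(\theta^*)+\frac{\lambda_{J-1}}2-\frac{\mu\varepsilon}2\le\hat F(\theta^*)-5\lambda_J .$$
The point $\theta_{(J-1)}$ is feasible for problem $J$, so
$$\hat F(\theta_{(J)})\le\hat F(\theta_{(J-1)})+\lambda_J/2\le\hat F(\theta^*).$$
The first term of (14) therefore vanishes. Taking expectations in (14) completes the proof. ∎
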